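# Recognizing Group Changes without Recognizing the Groups: The Minimax Rate in the Dynamic Bradley-Terry Model with Drifting Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

In a dynamic ranking, items may form groups whose abilities drift and whose membership occasionally changes. We determine how well separated the groups must be for a change of membership to be told apart from drift. Consider $n$ items in at most $B\ge 3$ groups, with $\beta$-Hölder log-scores and $d\ge1$ comparisons per item and unit of time. When every group and every change involves a fixed fraction of the items, the minimax separation for recovering the number and locations of the changes is
$$d^{-1/2}\,n^{-1/(4B-4)}+(d\sqrt n)^{-2\beta/(4\beta+1)},$$
with no logarithmic factors. In particular, the number of groups enters the exponent. The rate is attained by an algorithm that runs in polynomial time for fixed $B$ and needs neither candidate change points nor jumps in the scores. Whenever $d\ll n^{2\beta}$, it succeeds at separations where no method can decide, appreciably better than by guessing, whether two given items share a group. We also treat groups and changes of size down to order $\sqrt n$. The lower bound rests on an exact simulation of Bradley-Terry outcomes by independent coins attached to the items.

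## 1 Introduction

Pairwise comparisons are a main source of rankings in sports, recommendation and the evaluation of language models. The Bradley-Terry (BT) model (Bradley and Terry, 1952) explains them by latent scores. In many applications the scores move over time (Bong et al., 2020), and the items fall into groups of equal strength (Masarotto and Varin, 2012).

Lu, Shi and Tian (2025) combine these two features and pose the problem of recognizing *group changes*, the times at which the partition changes while the scores are free to vary. A group that rises in the ranking is then not a change, but a set of items that leaves one group for another is. Their method estimates the groups on subintervals and selects change points from a preset candidate set. Its guarantee assumes that all groups are recovered exactly (their Assumption B.1), which they verify when every pair is compared a diverging number of times. This leaves two questions.

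- How much separation is needed to tell a group change from a drift of the scores?
- Must the groups be recognizable for their changes to be recognizable?

Several lines of work are related. Li, Wang and Rinaldo (2022) locate changes in piecewise constant BT scores, where there is no drift to rule out. Li, Xu and Hu (2026) give a Bayesian model of rank tiers and of eras of competitive balance. In panel data, Lumsdaine, Okui and Wang (2023) and Wang, Phillips and Su (2024) estimate breaks in group membership in regimes where the memberships can be estimated too. Gangrade et al. (2018), for block models, and Gao and Ma (2022), for two-component Gaussian mixtures, show that comparing two clusterings can be easier than estimating them.

The closest techniques come from Gaussian mixtures, where rates depend on the number of components through moment matching (Heinrich and Kahn, 2018; Wu and Yang, 2020). We follow Doss et al. (2023) in applying a spectral reduction before a low-dimensional fit. Gassiat and Naulet (2026) study minimax estimation of the number of separated components, and the quadrature pair in our lower bound also appears in theirs. Counting components does not settle our problem, however. A group change can create a $(B+1)$-st trajectory on a window around it, and a general test of $B$ against $B+1$ components needs moments of order $2B$. We show that the correct order for group changes is $2B-2$. Moreover, comparisons couple the items, so the data are not a sample from a mixture.

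Our contributions are as follows.

- **The minimax rate of group change recognition.** Theorem 1 gives upper and lower bounds that match up to constants, for every $B\ge3$ and every smoothness $\beta>0$.
- **An optimal method that does not cluster.** Algorithm 1 handles an unknown number of abrupt or smooth changes and allows trajectories to cross. It works at separations polynomially smaller than those needed to recover the groups. At constant separation, order $n^{1-1/(2B-2)}$ comparisons suffice, so most items need never be compared.
- **A decoupling technique for lower bounds.** We represent each BT outcome exactly as a product of independent coins held by the two items. This carries moment matching over to comparison data without a Gaussian approximation.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\mathbf e$ for a vector of ones. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the operator norm of a matrix or the $L_2$ norm of a function. The orthogonal projection onto a subspace $V$ is $P_V$. The letters $c,C$ denote positive constants that may change from line to line. We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. For a measure $\nu$ on $\mathbb R^2$, let $\hat\nu(\omega)=\int e^{\mathrm i\langle\omega,z\rangle}\nu(dz)$, and let $\|\cdot\|_\square$ be the $L_2$ norm on $[-1,1]^2$.

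## 2 Ranking Structure Recognition

### 2.1 Dynamic Bradley-Terry Model

Item $i\in[n]$ has log-score $\theta_i(t)$ at time $t\in[0,T]$, where $T\ge10$ is an integer. Each ordered pair $(i,j)$ with $i\ne j$ is compared at the times of an independent Poisson process of rate $d/(n-1)$. There are thus $nd$ comparisons per unit of time on average. The outcome is $y=1$ if $i$ wins and $y=-1$ otherwise. Given the times, outcomes are independent, with
$$\mathbb E\,y=\frac{e^{\theta_i(t)}-e^{\theta_j(t)}}{e^{\theta_i(t)}+e^{\theta_j(t)}}=\tanh\frac{\theta_i(t)-\theta_j(t)}2 .$$

Unknown points $0=\eta_0<\eta_1<\dots<\eta_{J+1}=T$, with $J\ge0$, divide time into phases. Each phase has its own partition of $[n]$ into groups.

**Assumption A.1.** For every $i$, $|\theta_i|\le L$. Within each phase, $\theta_i$ has $r=\lceil\beta\rceil-1$ derivatives and $|\theta_i^{(r)}(t)-\theta_i^{(r)}(t')|\le L|t-t'|^{\beta-r}$.

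**Assumption A.2.** Each phase has length at least $5$ and at most $B$ groups, each with at least $s$ items. Items in one group have the same trajectory on that phase. Items $i,j$ in different groups satisfy $\int_I(\theta_i-\theta_j)^2\,dt\ge\Delta^2$ for every unit interval $I$ in the phase.

**Assumption A.3.** At least $s$ items must be reassigned to turn the partition of one phase into that of the next.

Let $\Theta(\Delta)$ be the class defined by these assumptions. Scores may jump at a change point, but they need not. The minimax risk is
$$\mathcal R(\Delta)=\inf_{\hat J,\hat\eta}\ \sup_{\Theta(\Delta)}\ \mathbb P\Big(\hat J\ne J\ \text{ or }\ \max_{k\in[J]}|\hat\eta_k-\eta_k|\ge\tfrac32\Big).$$
The results depend on $n$ and $s$ through the effective number of items
$$m=s^2/n .$$
If $s\asymp n$, then $m\asymp n$.

### 2.2 Comparison of Two Windows

The *record* of item $i$ consists of the comparisons in which $i$ is listed first. The records are independent marked Poisson processes. An outcome at time $t$ in record $i$ has mean equal to the Borda score
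$$b_i(t)=\frac1{n-1}\sum_{j=1}^n\tanh\frac{\theta_i(t)-\theta_j(t)}2 .$$

Let $I_-$ and $I_+$ be disjoint unit intervals. We test whether they carry the same partition, using three independent subsamples in which each record has rate $d_0$. The tuning parameters are
$$p=C_0\lceil\Delta^{-1/\beta}\rceil,\qquad \delta=C_1m^{-1/(4B-4)},$$
where the integer $C_0\ge B$ and the number $C_1$ depend only on $(B,\beta,L)$.

**Step 1: one weight function per window.** Divide the window into $p$ equal bins. In the first subsample, let $N_{il}$ be the number of outcomes of record $i$ in bin $l$, and let $W_{il}$ be their sum. Define $W'$ in the same way from the second subsample.

- If $p\le n$, let $V$ be spanned by eigenvectors for the $B$ largest eigenvalues of $W^\top W-\operatorname{diag}(N^\top\mathbf e)$.
- If $p>n$, let $U$ be spanned by eigenvectors for the $B$ largest eigenvalues of $WW^\top-\operatorname{diag}(N\mathbf e)$, and put $V=W'^\top U$.

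The correction of the diagonal is a variant of the diagonal deletion used in clustering (see, e.g., Ndaoud, 2022). Draw $v$ uniformly from the unit sphere of $V$, or take any unit vector if $V=\{0\}$. Let $\phi$ equal $\sqrt p\,v_l$ on bin $l$. This gives functions $\phi_-$ on $I_-$ and $\phi_+$ on $I_+$ of unit norm, which we extend by zero.

**Step 2: a characteristic function.** From the third subsample compute
$$\Phi(\omega)=\frac1n\sum_{i=1}^n\ \prod_{(t,y)\in\text{record }i}\Big(1+\frac{\mathrm i\,y}{\sqrt{d_0}}\big(\omega_1\phi_-(t)+\omega_2\phi_+(t)\big)\Big).$$
This is an unbiased estimator of $\hat\mu(\omega)$, where $\mu$ is the empirical distribution of the $n$ unobserved points
$$\sqrt{d_0}\,\big(\langle b_i,\phi_-\rangle,\ \langle b_i,\phi_+\rangle\big)\in\mathbb R^2. \tag{1}$$

**Step 3: a goodness-of-fit test.** Let $\mathcal N_\delta$ be the set of probability measures on $[-\sqrt{d_0},\sqrt{d_0}]^2$ supported on at most $B$ points, any two of which differ by at least $\delta$ in *each* coordinate. Reject if
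$$\inf_{\nu\in\mathcal N_\delta}\|\Phi-\hat\nu\|_\square>60/\sqrt n . \tag{2}$$

When Step 1 succeeds, equal partitions give $\mu\in\mathcal N_\delta$, however the groups have drifted. Different partitions give two atoms of $\mu$ on a common horizontal or vertical line.

**Remark 1.** The proof allows an additive error of less than $5/\sqrt n$ in computing (2). It therefore suffices to search over atoms and weights on grids of mesh of order $n^{-1/2}$. If the mesh divides $\delta$, rounding the atoms down preserves their separation. The running time is polynomial in $n$, $d$ and $p$ for fixed $B$.

### 2.3 Recognition of Group Changes

**Algorithm 1** (Group change detection with error probability $\gamma$).

1. Put $R=\lceil4\log(T/\gamma)\rceil$. Assign each comparison uniformly at random to one of $3R$ subsamples, so that $d_0=d/(3R)$.
2. For $u=2,\dots,T-1$, run test (2) with $I_-=(u-2,u-1)$ and $I_+=(u,u+1)$, once on each of the $R$ triples of subsamples. Flag $u$ if more than half of the runs reject.
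3. Split the increasing list of flagged integers wherever two consecutive entries differ by more than $2$.
4. From each part take one entry $u$ and output the change point $u-\frac12$.

## 3 Statistical Learning Theory

Throughout, $B\ge3$, $\beta>0$ and $L>0$ are fixed, and $\gamma\in(0,\frac12)$. The constant $\alpha_0>0$ depends only on $B$.

### 3.1 Minimax Rate of Group Change Recognition

Define
$$\Delta^*=d^{-1/2}m^{-1/(4B-4)}+(d\sqrt m)^{-2\beta/(4\beta+1)} .$$

**Theorem 1.** *Fix $T$, $\gamma$ and $\alpha\in(0,\alpha_0)$. There are positive constants $c,C,m_0$ with the following property. Suppose that $m\ge m_0$, $s\le\alpha_0n$ and $d\ge1$, and that either $s\ge\alpha n$ or $d\le m^{2\beta}$. Then*
$$\mathcal R(C\Delta^*)\le\gamma\qquad\text{and}\qquad\mathcal R(c\Delta^*)\ge\tfrac12-\gamma .$$
*The upper bound is attained by Algorithm 1.*

**Remark 2.** The first term of $\Delta^*$ arises because $B$ drifting groups can imitate a group change in all moments up to order $2B-3$. Additional smoothness does not reduce it. The second term is the cost of finding the direction in which the trajectories differ.

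### 3.2 Consistency of Group Change Detection

The upper bound holds for every $d>0$, and it allows $T$ and $J$ to grow.

**Theorem 2.** *There is a constant $C_*$, depending only on $(B,\beta,L)$, such that the following holds. If $m\ge C_*$, $\Delta\le1$ and*
$$\frac{d\Delta^2}{\log(T/\gamma)}\ \ge\ C_*\Big(m^{-1/(2B-2)}+\Delta^{-1/(2\beta)}m^{-1/2}\Big), \tag{3}$$
*then, for every element of $\Theta(\Delta)$, with probability at least $1-\gamma$ Algorithm 1 returns $\hat J=J$ and $\max_k|\hat\eta_k-\eta_k|<\frac32$.*

**Remark 3.** If the change points lie in a known candidate set with spacing at least $3$, rounding recovers them exactly. The unit of time is also arbitrary. Suppose the root mean square separation is at least $\Delta$ on all intervals of length $\tau\le1$ within a phase, and $T/\tau$ is an integer. Rescaling time then gives location error below $3\tau/2$ under (3) with $(d,T)$ replaced by $(d\tau,T/\tau)$.

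**Remark 4.** Lu, Shi and Tian (2025) take $\beta=3$, balanced groups and $M$ comparisons per pair, so that $d\asymp nM$. Their bandwidth conditions force $M\gg n^{1/4}$, in which case a Poisson sample of comparable rate can be extracted from their design with high probability. On the log-score scale they require $\Delta\gg d^{-2/5}$. For $s\asymp n$, Theorem 2 requires only
$$\Delta\gtrsim d^{-1/2}n^{-1/(4B-4)}+(d\sqrt n)^{-6/13}.$$
Their framework also admits very small changes and slight differences within groups, which we do not treat.

### 3.3 Lower Bounds

**Theorem 3.** *Fix $T$ and $\gamma$. There are $c,m_0>0$ such that, if $m\ge m_0$, $s\le\alpha_0n$ and $\Delta\le c$, then $\mathcal R(\Delta)\ge\frac12-\gamma$ in each of the following cases:*

*(a) $d\ge1$ and $d\Delta^2\le c\,m^{-1/(2B-2)}$;*

*(b) $d\Delta^2\le c\min\{1,\Delta^{-1/(2\beta)}m^{-1/2}\}$, or $d\Delta^2\le c\,\Delta^{-1/(2\beta)}n^{-1/2}$;*

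*(c) $nd\le c\,n^{2/3}$.*

*The bound already holds for deciding between no change and one change at a known time, with trajectories that are infinitely differentiable on $[0,T]$.*

Recognizing the groups themselves is harder.

**Proposition 4.** *Let $1\le s\le n/4$ and $\Delta\le\min(L,1)$. Even if it is known that $J=0$, every rule for deciding whether items $1$ and $2$ share a group has worst-case error at least $\frac12-C\Delta\sqrt{dT}$ on $\Theta(\Delta)$.*

Now
$$d\Delta^{*2}\asymp m^{-1/(2B-2)}+(d/m^{2\beta})^{1/(4\beta+1)},$$
which tends to zero when $m\to\infty$ and $d\ll m^{2\beta}$. For fixed $T$ and $\Delta^*\ll\Delta\ll d^{-1/2}\le1$, all changes are therefore found with probability tending to one, while the worst-case error in grouping two given items tends to $\frac12$. This answers the second question of the introduction.

**Remark 5.** The proof of Theorem 2 applies when $\tanh(x/2)$ is replaced by any unknown odd link whose derivative on $[-2L,2L]$ lies between two given positive constants. For the linear link $x/(2L)$, Theorem 3(a) holds without the condition $d\ge1$ (Section A.2). Hence, for $s\asymp n$, fixed $T$ and small fixed $\Delta$, the sample complexity with an unknown link is of exact order $n^{1-1/(2B-2)}$. With the BT link known, we prove only that it lies between $n^{2/3}$ and $n^{1-1/(2B-2)}$.

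## 4 Conclusion

We have determined the minimax separation for recognizing group changes among drifting scores. It depends on the number of groups through its exponent, and it can be far smaller than the separation needed to find the groups.

Several cases remain open. Our bounds need not match in the BT model when $d<1$, or when $s\ll n$ and $d\gg m^{2\beta}$. We do not cover $s\ll\sqrt n$. For $s\ll n$ the lower bound uses groups of size of order $s$, so a small change among large groups may be easier to detect. Finally, $B$ is fixed throughout, and the algorithm has not been tuned for practical use.

## A Technical proofs

### A.1 Proof of Theorem 2

Put $\rho=d_0\Delta^2$. Since $d_0\ge d/(15\log(T/\gamma))$ and $p\asymp\Delta^{-1/\beta}$, condition (3) gives
$$\rho\ge C_*'\Big(m^{-1/(2B-2)}+\sqrt{p/m}\Big),\qquad C_*'\asymp C_* . \tag{4}$$
The constants $C_0$ and $C_1$ are chosen first, and $C_*$ last. We use two lemmas, proved in Sections A.4 and A.5.

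**Lemma 1.** *Let a unit window lie within one phase, and let $\phi$ be its weight function. For suitable $C_0$ and all large $C_*$, with probability at least $0.97$,*
$$\sqrt{d_0}\,|\langle b_i-b_j,\phi\rangle|\ge c\min(\sqrt\rho,1)$$
*for all $i,j$ in different groups. Here $c$ depends only on $(B,\beta,L)$.*

**Lemma 2.** *Let $0<\delta\le1$. Suppose that a probability measure $\mu$ on $\mathbb R^2$ has two atoms of mass at least $\varepsilon$ that agree in one coordinate and differ by at least $\delta$ in the other. Then*
$$\|\hat\mu-\hat\nu\|_\square\ge c\,\varepsilon\,\delta^{2B-2}\qquad\text{for all }\nu\in\mathcal N_\delta,$$
*where $c$ depends only on $B$.*

Consider one run of the test in which each window lies within a phase. By (4) and $m\ge C_*$, for large $C_*$ we have $\delta\le1$, and $\delta$ is below the bound of Lemma 1. Hence, with probability at least $0.94$, each coordinate of (1) is constant on the groups of its window and separates different groups by at least $\delta$.

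Condition on $\phi_\pm$. A Poisson process with intensity measure $\Lambda$ satisfies $\mathbb E\prod(1+g)=\exp\int g\,d\Lambda$ for bounded $g$. So the $i$-th product in $\Phi(\omega)$ has mean
$$\exp\big(\mathrm i\sqrt{d_0}\,\langle b_i,\omega_1\phi_-+\omega_2\phi_+\rangle\big)$$
and second absolute moment $\exp(\omega_1^2+\omega_2^2)$. The records are independent, so $\mathbb E\|\Phi-\hat\mu\|_\square^2\le4e^2/n$. By Markov's inequality, $\|\Phi-\hat\mu\|_\square\le55/\sqrt n$ with probability at least $0.99$. We work on these two events.

If the two partitions agree, then $\mu\in\mathcal N_\delta$, and the statistic in (2) is at most $55/\sqrt n$.

Suppose instead that the windows lie in adjacent phases. Call the intersection of a group of $I_-$ with a group of $I_+$ a cell, and call it large if it has at least $s/B^2$ items. The other cells contain fewer than $s$ items in total. If no two large cells lay in a common group, reassigning these items would turn one partition into the other, contrary to Assumption A.3. Hence Lemma 2 applies with $\varepsilon=s/(B^2n)$. For every $\nu\in\mathcal N_\delta$,
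$$\|\hat\mu-\hat\nu\|_\square\ge\frac{c\,s}{B^2n}\,C_1^{2B-2}m^{-1/2}=\frac{c\,C_1^{2B-2}}{B^2\sqrt n}\ge\frac{120}{\sqrt n},$$
by the choice of $C_1$. The statistic is then at least $65/\sqrt n$.

A run thus errs with probability at most $0.07$. The $R$ runs are independent by Poisson thinning, so by Hoeffding's inequality the vote errs with probability at most $\gamma/T$. With probability at least $1-\gamma$, the following therefore holds for all $u$:

- $u$ is flagged if $[u-1,u]$ contains a change point;
- $u$ is not flagged if $(u-2,u+1)$ contains none.

Every change point then produces a flag, and every flag $u$ satisfies $|u-\frac12-\eta_k|<\frac32$ for some $k\in[J]$. Flags belonging to the same change point differ by at most $2$. Flags belonging to different ones differ by more than $2$, since phases have length at least $5$. The parts formed by Algorithm 1 therefore correspond one-to-one to the change points. ∎

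### A.2 Proof of Theorem 3

In each case we construct a prior with no change and a prior with one change at $\eta=\lfloor T/2\rfloor$. Each puts mass $1-O(e^{-s/4})$ on $\Theta(\Delta)$, and $s\ge m\ge m_0$. Let $P_0$ and $P_1$ be the resulting laws of the data. By Le Cam's method, it suffices to show that $\mathrm{TV}(P_0,P_1)$ becomes arbitrarily small when $c$ is small. Constants in this section may depend on $T$.

**Part (a).** *The priors.* Let $\sigma_1$ be uniform on $\{1,\dots,B\}$, and let $\sigma_0$ be its Gauss quadrature with $B-1$ nodes. The nodes are distinct and lie in the open interval $(1,B)$, the weights are positive, and the two measures share their moments up to order $2B-3$. Let $w_0$ be the smallest weight in either measure. Put $\alpha_0=w_0/4$ and $\varepsilon=2s/(w_0n)\le\frac12$. Under hypothesis $h\in\{0,1\}$, the items receive independent types $(X_i,Y_i)$ from
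$$\nu_h=(1-\varepsilon)\,\delta_{(1,B)}+\varepsilon\,\mathrm{Law}(U,U),\qquad U\sim\sigma_h,$$
where $\delta_{(1,B)}$ is a point mass. By Chernoff's bound, every possible type occurs at least $s$ times, except with probability $(B+1)e^{-s/4}$.

Fix a smooth $f:\mathbb R\to[0,1]$ that equals $1$ for $t\le\eta-\frac14$ and $0$ for $t\ge\eta$. Put $g(t)=f(2\eta-t)$ and
$$x_i(t)=A\big\{(X_i-\mathbb EX_i)f(t)+(Y_i-\mathbb EY_i)g(t)\big\},\qquad \theta_i=2\operatorname{artanh}(x_i/3), \tag{5}$$
where $A$ is a large constant multiple of $\Delta$. The expectations in (5) do not depend on $h$. For small $\Delta$, Assumption A.1 holds and $|x_i|\le a:=AB\le\frac12$.

Under $\nu_0$ there are $B$ types, and any two differ in both coordinates. On at least half of every unit interval, one of $f,g$ equals $1$ and the other vanishes. So Assumption A.2 holds with $B$ groups and no change.

Under $\nu_1$ the groups are the $B$ level sets of $X$ before $\eta$, and those of $Y$ after $\eta$. Assumption A.2 holds in the same way. Types $(1,1)$ and $(1,B)$ share a group before $\eta$ and not afterwards, which gives Assumption A.3.

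*Simulation by coins.* The addition formula for $\tanh$ gives
$$\tanh\frac{\theta_i-\theta_j}2=\frac{(x_i-x_j)/3}{1-x_ix_j/9}=\sum_{\ell\ge0}3^{-2\ell-1}\big(x_i^{\ell+1}x_j^\ell-x_i^\ell x_j^{\ell+1}\big). \tag{6}$$
We read (6) as a Bernoulli factory in the sense of Keane and O'Brien (1994). A *coin of item $i$ at time $t$* is a fresh random sign with mean $x_i(t)$. For each comparison $(i,j,t)$, independently choose one of the following instructions.

- With probability $3^{-2\ell-1}$, for each $\ell\ge0$: output the product of $\ell+1$ coins of $i$ and $\ell$ coins of $j$.
- With probability $3^{-2\ell-1}$, for each $\ell\ge0$: output minus the product of $\ell$ coins of $i$ and $\ell+1$ coins of $j$.
- With the remaining probability $\frac14$: output a fair sign.

By (6), this generates exactly the BT data. Now reveal the schedule, the instructions and all coins, which can only increase the divergence. The schedule and the instructions are independent of the types and have the same law under both hypotheses. Given them, the coin vectors of different items are *independent*.

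*Moment matching.* Put $k=2B-2$. Suppose an item tosses $K$ coins, at times $t_1,\dots,t_K$. Relative to the uniform law on $\{\pm1\}^K$, they have density
$$q_h(\zeta)=\mathbb E_{\nu_h}\prod_{e=1}^K\big(1+\zeta_ex(t_e)\big)=\sum_{S\subset[K]}M_h(S)\prod_{e\in S}\zeta_e,\qquad M_h(S)=\mathbb E_{\nu_h}\prod_{e\in S}x(t_e).$$
The last product is a polynomial of degree at most $|S|$ in $(X,Y)$. Hence $M_0(S)=M_1(S)$ if $|S|<k$, and $|M_0(S)-M_1(S)|\le2\varepsilon a^{|S|}$ in general.

Since $\mathbb Ex(t)=0$ and $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, Jensen's inequality gives $q_0\ge e^{-Ka^2}$. By Parseval's identity,
$$\mathrm{KL}(q_1\|q_0)\le\chi^2(q_1\|q_0)\le4\varepsilon^2e^{Ka^2}\sum_{j\ge k}\binom Kja^{2j}\le4\varepsilon^2a^{2k}\binom Kke^{2Ka^2}.$$
Summing over the items and averaging over the schedule and instructions,
$$\mathrm{KL}(P_1\|P_0)\le4n\varepsilon^2a^{2k}\,\mathbb E\Big[\binom Kke^{2Ka^2}\Big]. \tag{7}$$

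An item takes part in a Poisson$(2dT)$ number of comparisons. Each uses at most $\ell+1$ of its coins, and $\ell$ has a geometric tail with ratio $\frac19$. Thus $\mathbb Ee^{uK}\le e^{CdTu}$ for $0\le u\le1$. For small $c$ we have $4a^2d\le1$, and then $\binom Kke^{2Ka^2}\le(2d)^ke^{K/d}$. Taking $u=1/d\le1$ gives
$$\mathrm{KL}(P_1\|P_0)\lesssim n\varepsilon^2(da^2)^k\asymp m\,(d\Delta^2)^{2B-2}\le c^{2B-2}.$$
Pinsker's inequality proves (a).

For the linear link of Remark 5, take $\theta_i=Lx_i$. An outcome has mean $(x_i-x_j)/2$, so it is either one coin of $i$ or minus one coin of $j$, with equal probability. Then $K$ is Poisson$(dT)$, and the expectation in (7) equals
$$\frac{(dTe^{2a^2})^k}{k!}\exp\{dT(e^{2a^2}-1)\}\lesssim d^k .$$
This does not require $d\ge1$.

**Part (b).** We use the second moment method with random bumps (Ingster and Suslina, 2003). Let $\psi\ne0$ be smooth and supported in $(0,1)$, with $|\psi|\le1$. Put $A=\Delta/\|\psi\|$ and $q=\lfloor c'\Delta^{-1/\beta}\rfloor$. With independent fair signs $\zeta_l$, let
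$$F(t)=A\sum_{l=1}^{qT}\zeta_l\,\psi(qt-l+1).$$
Let $z$ have independent Bernoulli$(\varepsilon)$ entries, where now $\varepsilon=4s/n\le\frac12$. Let $z'=z$ under hypothesis $0$, and let $z'$ be an independent copy under hypothesis $1$. Set $\theta_i=z_iF$ before $\eta$ and $\theta_i=z_i'F$ after $\eta$.

For small $c'$, and then small $\Delta$, we have $q\ge1$ and Assumption A.1 holds. Also $\int_IF^2=\Delta^2$ on every unit interval. Under hypothesis $1$, each of the patterns $(z_i,z_i')=(0,0),(0,1),(1,0)$ has expected count at least $2s$. The same is true of $(0,0)$ and $(1,1)$ under hypothesis $0$. So the priors lie in $\Theta(\Delta)$ with the required probability.

Let $Q$ be the law under which all outcomes are fair signs, and let $\Pi$ be the projection onto $\mathbf e^\perp$. Before $\eta$, an outcome has mean $(z_i-z_j)\tanh(F/2)$. Mark a second independent draw from the prior with tildes. Since $\sum_{i\ne j}(z_i-z_j)(\tilde z_i-\tilde z_j)=2n\,z^\top\Pi\tilde z$, the Poisson product formula gives
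$$1+\chi^2(P_h\|Q)=\mathbb E\exp\big\{\kappa\big(S_-\,z^\top\Pi\tilde z+S_+\,z'^\top\Pi\tilde z'\big)\big\}\le\max_\pm\mathbb E\exp\{2\kappa S_\pm\,z^\top\Pi\tilde z\},$$
where the last step is the Cauchy-Schwarz inequality. Here $S_-$ and $S_+$ are the sums of $\zeta_l\tilde\zeta_l$ over the bumps before and after $\eta$, and
$$\kappa=\frac{2nd}{n-1}\int_0^{1/q}\tanh^2\frac{A\psi(qt)}2\,dt\le\frac{dA^2}q .$$

The vector $\Pi\tilde z$ is orthogonal to $\mathbf e$, has entries in $[-1,1]$, and has squared norm at most $\sum_i\tilde z_i$. Conditioning on $\tilde z$, we obtain for $|u|\le1$
$$\mathbb Ee^{u\,z^\top\Pi\tilde z}\le\mathbb Ee^{\varepsilon u^2\sum_i\tilde z_i}\le e^{2n\varepsilon^2u^2}=e^{32mu^2}.$$
For all real $u$, Hoeffding's lemma gives the bound $e^{nu^2/8}$.

Under the first condition in (b), $|2\kappa S_\pm|\le2dA^2T\le1$, so we use the first bound and put $n'=m$. Under the second condition we use the second bound and put $n'=n$. A sum $S$ of at most $qT$ fair signs satisfies $\mathbb Ee^{uS^2}\le(1-2uqT)^{-1/2}$ for $0\le 2uqT<1$. Therefore
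$$1+\chi^2(P_h\|Q)\le(1-Cn'\kappa^2q)^{-1/2},\qquad n'\kappa^2q\lesssim n'(d\Delta^2)^2\Delta^{1/\beta}\le c^2 .$$
Both $P_0$ and $P_1$ are thus close to $Q$, which proves (b).

**Part (c).** Use the types and the functions $x$ of part (a), with $\varepsilon=\frac12$. Index the atoms of $\nu_h$ by $j$, with weights $w_j$, and define
$$\Psi_h(\vartheta)_j=\sum_{j'}w_{j'}\tanh\frac{\vartheta_j-\vartheta_{j'}}2 .$$
This map sends the hyperplane $\{\sum_jw_j\vartheta_j=0\}$ into itself, and its derivative there at $0$ is half the identity. It therefore has a smooth local inverse. The vector $x(t)$, indexed by types, lies in this hyperplane. For small $\Delta$, give the types the log-scores $\vartheta(t)=\Psi_h^{-1}(x(t))$ in place of those in (5).

At each time, $x_j$ is a strictly increasing function of $\vartheta_j$, common to all types, with slope at most $\frac12$. Ties are thus preserved and gaps do not shrink. Assumptions A.1 to A.3 follow as in part (a).

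In the multigraph of comparisons, the expected numbers of repeated pairs, triangles and three-edge trees are $O(d^2)$, $O(d^3)$ and $O(nd^3)$. All are small when $d\le cn^{-1/3}$. If none of these subgraphs occurs, each component is a path with at most two edges. Given the schedule, different components are independent, and every outcome has mean zero. Two outcomes at times $t,t'$, both read from the side of their shared item, have product moment $\mathbb E_{\nu_h}x(t)x(t')$. This does not depend on $h$, because $2B-3\ge2$. The conditional laws of the outcomes under $P_0$ and $P_1$ therefore coincide, which proves (c). ∎

### A.3 Proofs of Theorem 1 and Proposition 4

Let $\Delta_1$ and $\Delta_2$ be the two terms of $\Delta^*$. They satisfy
$$d\Delta_1^2=m^{-1/(2B-2)},\qquad d\Delta_2^2=\Delta_2^{-1/(2\beta)}m^{-1/2}=(d/m^{2\beta})^{1/(4\beta+1)}.$$
So $\Delta=C\Delta^*$ satisfies (3) for large $C$. It is at most $1$ for large $m_0$, since $d\ge1$. Theorem 2 gives the upper bound.

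Now let $\Delta=c\Delta^*$ with $c$ small. If $\Delta_1\ge\Delta_2$, Theorem 3(a) applies. Otherwise $\Delta\le2c\Delta_2$. Then the first condition of Theorem 3(b) holds if $d\le m^{2\beta}$. The second holds if $s\ge\alpha n$, since in that case $m\ge\alpha^2n$. This proves Theorem 1. ∎

For Proposition 4, give items $2,\dots,n$ the constant log-scores $0$ and $\Delta$, each at least $s$ times, and let $\theta_1$ be either $0$ or $\Delta$. Only the comparisons of item $1$ are affected, and their expected number is $2dT$. The two laws therefore have Kullback-Leibler divergence at most $CdT\Delta^2$. Pinsker's inequality completes the proof. ∎

### A.4 Proof of Lemma 1

We need a concentration bound with no logarithmic factor in its leading term. It is proved in Section A.6.

**Lemma 3.** *Let $a\ge b\ge2$ and $\lambda>0$. For $(i,l)\in[a]\times[b]$, let $W_{il}$ and $N_{il}$ be the difference and the sum of two Poisson variables whose means add up to $\lambda$. Assume that all these Poisson variables are independent, and put $\bar W=W-\mathbb EW$. Then*
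$$\mathbb E\,\|\bar W^\top\bar W-\operatorname{diag}(N^\top\mathbf e)\|\lesssim\lambda\sqrt{ab}+\log^6(a+b).$$

*Step 1: binning preserves separation.* Let $i,j$ be in different groups, let $f=\theta_i-\theta_j$ on the window, and let $\mathcal P$ be the operator that averages over each bin. Write $C_0=C'C''$ with integers $C',C''$, and arrange the bins in $q=C'\lceil\Delta^{-1/\beta}\rceil$ blocks of $C''$ bins.

Taylor expansion on each block gives a piecewise polynomial $f_0$ of degree at most $r$ with
$$\|f-f_0\|\le2Lq^{-\beta}\le2L(C')^{-\beta}\|f\|.$$
By the equivalence of norms on polynomials, its blockwise derivative satisfies $\|f_0'\|\le Cq\|f_0\|$. Poincaré's inequality on each bin then gives $\|f_0-\mathcal Pf_0\|\le(C/C'')\|f_0\|$. Hence, for any prescribed $\epsilon>0$, we can choose $C'$ and $C''$ so that $\|f-\mathcal Pf\|\le\epsilon\|f\|$.

By the mean value theorem, $b_i-b_j=wf$ for a function $w$ with $c_L\le w\le1$, where $c_L>0$ depends only on $L$. Taking $\epsilon=c_L/2$,
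$$\|\mathcal P(wf)\|\,\|f\|\ge\langle wf,\mathcal Pf\rangle\ge\tfrac12c_L\|f\|^2 .$$

Put $\lambda=d_0/p$ and write $W/\sqrt\lambda=S+Z$, where $S$ is the mean. The entries of $Z$ are independent and centered, with unit variance. Row $S_i$ lists the coefficients of $\sqrt{d_0}\,\mathcal Pb_i$ in the orthonormal basis of normalized bin indicators. So the rows are constant on groups, $S$ has rank at most $B$, and
$$|S_i-S_j|\ge\tfrac12c_L\sqrt\rho\qquad\text{for }i,j\text{ in different groups}. \tag{8}$$

*Step 2: the leading eigenspace.* Suppose first that $p\le n$. Let $P$ project onto the column space of $S$. Put $D=\lambda^{-1}\operatorname{diag}(N^\top\mathbf e)$ and $H=(S+PZ)^\top(S+PZ)$. Then
$$G:=\lambda^{-1}W^\top W-D=H+(Z^\top Z-D)-(PZ)^\top PZ .$$
Hence $\|G-H\|\le\xi:=\|Z^\top Z-D\|+\|PZ\|^2$. Since $H$ has rank at most $B$, Weyl's inequality gives $u^\top Gu\le\xi$ for unit vectors $u\perp V$. Thus $|(S+PZ)u|^2\le2\xi$ for such $u$, and
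$$\|S(\mathbf I-P_V)\|\le3\sqrt\xi .$$
If $p>n$, the same argument for the transposed matrices, with the corresponding $\xi$, gives $\|S^\top(\mathbf I-P_U)\|\le3\sqrt\xi$.

In both cases the projected noise has expected squared Frobenius norm at most $B\min(n,p)$. Lemma 3 therefore yields
$$\mathbb E\,\xi\lesssim\sqrt{np}+\lambda^{-1}\log^6(n+p).$$
We compare this with $s\rho$. By (4), $s\rho\ge C_*'\sqrt{np}$. Next, $\lambda s\rho=s\rho^2/(p\Delta^2)$. The second term of (4) and $s\ge m$ give $s\rho^2\ge C_*'^2p$. The first term and $B\ge3$ give $s\rho^2\ge C_*'^2sm^{-1/2}=C_*'^2\sqrt n$. Hence
$$\lambda s\rho\gtrsim C_*'^2\max\{p^{2\beta},\sqrt n/p\}\gtrsim C_*'^2\log^6(n+p),$$
and so $\mathbb E\,\xi\lesssim s\rho/C_*'$. For large $C_*$, with probability at least $0.99$,
$$3\sqrt{2\xi/s}\le\tfrac18c_L\sqrt\rho . \tag{9}$$

*Step 3: the subspace $V$ separates the groups.* Fix two groups and let $g$ be the difference of their rows of $S$. Then $g=S^\top k$, where $k$ is the difference of the uniform probability vectors on the two groups, and $|k|^2\le2/s$.

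If $p\le n$, then (8) and (9) give $|(\mathbf I-P_V)g|\le|g|/4$.

If $p>n$, put $k'=P_Uk$. Then (8) and (9) give $|S^\top k'-g|\le|g|/4$. Write $W'/\sqrt\lambda=S+Z'$. As $Z'$ is independent of $k'$,
$$\mathbb E|Z'^\top k'|^2\le2p/s,\qquad\mathbb E\langle Z'^\top k',g\rangle^2\le2|g|^2/s .$$
By (4) and (8), $|g|^2\gtrsim C_*'\sqrt{p/s}$ and $s|g|^2\gtrsim C_*'$. So for large $C_*$, with probability at least $0.99$, all pairs of groups satisfy
$$|Z'^\top k'|\le|g|^2,\qquad|\langle Z'^\top k',g\rangle|\le|g|^2/4 .$$
The vector $g'=(S+Z')^\top k'$ lies in $V$. It satisfies $\langle g',g\rangle\ge|g|^2/2$ and $|g'|\le2|g|+|g|^2$.

In both cases we conclude that $|P_Vg|\ge\min(|g|,1)/6$.

Finally, $\dim V\le B$. So with probability at least $0.99$, the uniform unit vector $v$ satisfies $|\langle v,g\rangle|\ge c|P_Vg|$ for all pairs of groups, where $c$ depends only on $B$. Since $\langle v,S_i-S_j\rangle=\sqrt{d_0}\langle b_i-b_j,\phi\rangle$, the lemma follows from (8). ∎

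### A.5 Proof of Lemma 2

*Step 1: covering by lines.* Let $g_0$ be a smooth symmetric probability density supported in $(-\frac12,\frac12)^2$, and put $\chi=\hat g_0^{\,2}$. Then $\chi\ge0$ and $\chi(0)=1$, and $\chi$ is the Fourier transform of a smooth function supported in $[-1,1]^2$. Multiplying $\chi$ by a monomial corresponds to differentiating that function. Hence, for any point $w$ and any polynomial $Q$ of degree at most $2B$, the Cauchy-Schwarz inequality gives
$$\Big|\int Q(z)\chi(z-w)\,(\mu-\nu)(dz)\Big|\le C\,|Q|_w\,\|\hat\mu-\hat\nu\|_\square ,$$
where $|Q|_w$ is the sum of the absolute coefficients of $Q$ in powers of $z-w$.

Suppose that the atoms of $\nu$ are covered by at most $B$ lines $\ell_j$, at distances $r_j$ from $w$. The polynomial $Q(z)=\prod_j\operatorname{dist}(z,\ell_j)^2$ is nonnegative and vanishes on the support of $\nu$. It has $Q(w)=\prod_jr_j^2$ and $|Q|_w\le\prod_j(r_j+\sqrt2)^2$. Therefore
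$$\|\hat\mu-\hat\nu\|_\square\gtrsim\mu(\{w\})\prod_j\min(r_j,1)^2 .$$
It suffices to find, for one of the two given atoms of $\mu$, a cover with
$$\prod_j\min(r_j,1)\gtrsim\delta^{B-1}. \tag{10}$$
Any atom $z$ of $\nu$ can be covered *singly*, by the line through $z$ perpendicular to $z-w$. This line is at distance $|z-w|$ from $w$.

*Step 2: choice of the cover.* By symmetry, assume that the given atoms $w,w'$ share their first coordinate, and put $h=|w-w'|\ge\delta$. Write $z_j=(x_j,y_j)$ for the atoms of $\nu$, with $z_1$ the one whose first coordinate is closest to that of $w$. Label $w,w'$ so that $|z_1-w|\ge|z_1-w'|$, and translate so that $w=0$. Then
$$|z_1|\ge h/2\ge\delta/2,\qquad|x_j|\ge\max(|x_1|,\delta/2)\quad\text{for }j\ge2 .$$
In particular, each $z_j$ with $j\ge2$ is at distance at least $\delta/2$ from both $w$ and $w'$.

If $\nu$ has fewer than $B$ atoms, or if some $|z_j|\ge1$, covering all atoms singly gives (10) at $w$.

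Otherwise $\nu$ has $B\ge3$ atoms, all in the unit disc, and $h\le2$. Order them so that $|z_2|\le|z_3|$. Cover $z_1$ and $z_2$ by the line $\ell$ through both, and cover the other atoms singly. All relevant distances are at most $3$, and the atoms $z_4,\dots,z_B$ contribute at least $(\delta/2)^{B-3}$ to (10). It remains to show that
$$\operatorname{dist}(\tilde w,\ell)\,|z_3-\tilde w|\gtrsim\delta^2\qquad\text{for some }\tilde w\in\{w,w'\}. \tag{11}$$

Suppose that $|z_1|>4|z_3|$. Then $|x_1|\le|x_2|\le|z_2|<|z_1|/4$, so $|y_1|\ge\frac34|z_1|$ and $|y_2|\le\frac14|z_1|$. Hence
$$\operatorname{dist}(w,\ell)=\frac{|x_1y_2-x_2y_1|}{|z_1-z_2|}\ge\frac{|x_2|\,(|y_1|-|y_2|)}{\frac54|z_1|}\ge\frac\delta5 ,$$
and (11) holds with $\tilde w=w$.

Suppose that $|z_1|\le4|z_3|$. The signed distances from $w$ and $w'$ to $\ell$ differ by
$$\frac{h\,|x_1-x_2|}{|z_1-z_2|}\ge\frac{h\delta}{5|z_3|}.$$
So some $\tilde w\in\{w,w'\}$ has $\operatorname{dist}(\tilde w,\ell)\ge h\delta/(10|z_3|)$. The numbers $h$ and $|z_3-\tilde w|$ are both at least $\delta/2$, and their sum is at least $|z_3|$. Their product is therefore at least $\delta|z_3|/4$, and the left side of (11) is at least $\delta^2/40$. ∎

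### A.6 Proof of Lemma 3

We use Theorem 1.4 of Bandeira, Boedihardjo and van Handel (2023), which relies on Brailovskaya and van Handel (2024). Combined with Young's inequality, it gives the following. If $X$ is a sum of independent centered self-adjoint $D\times D$ matrices, $D\ge2$, each of norm at most $R_0$ almost surely, then
$$\mathbb E\|X\|\lesssim\|\mathbb EX^2\|^{1/2}+\|\operatorname{Cov}(X)\|^{1/2}\log^{3/2}D+R_0\log^2D . \tag{12}$$
Here $\operatorname{Cov}(X)$ is the covariance matrix of the $D^2$ entries of $X$.

*Truncation.* Put $\Lambda=\log(a+b)$ and $u=1+\sqrt\lambda$. The entries of $\bar W$ have variance $\lambda$, and $\mathbb Ee^{x\bar W_{il}}\le e^{\lambda x^2}$ for $|x|\le1$. Thus $\mathbb Ee^{|\bar W_{il}|/u}\le2e$. With $t=Cu\Lambda$ and $C$ large,
$$\mathbb E\,\bar W_{il}^2\,\mathbf 1\{|\bar W_{il}|>t\}\le u^2(ab)^{-2}. \tag{13}$$
The truncated row sums $\Sigma_i=\sum_l\bar W_{il}^2\mathbf 1\{|\bar W_{il}|\le t\}$ satisfy $\mathbb Ee^{\Sigma_i/t^2}\le e^{2\lambda b/t^2}$. Hence $\mathbb E\max_i\Sigma_i\le2\lambda b+t^2\log a$. Together with (13), this shows that the rows $\bar W_i$ satisfy
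$$\mathbb E\max_i|\bar W_i|\lesssim\sqrt{\lambda b}+u\Lambda^{3/2}. \tag{14}$$

*A product bound.* Let $M$ be a deterministic $k\times a$ matrix with $k\le a$ and columns $M_i$. Let $\bar W_S$ consist of the columns of $\bar W$ indexed by $S\subset[b]$. We claim that
$$\mathbb E\|M\bar W_S\|\lesssim\sqrt\lambda\,(\sqrt k+\sqrt b)\,\|M\|+u\Lambda^3\max_i|M_i| . \tag{15}$$
By symmetrization, we may multiply the entries of $\bar W$ by independent fair signs at the cost of a factor $2$. By (13), the entries exceeding $t$ in absolute value contribute at most $u\max_i|M_i|$.

The remaining entries give a sum of independent centered rank-one matrices. We apply (12) to its self-adjoint dilation, for which $D\le k+b$ and
$$\|\mathbb EX^2\|\le\lambda\max(k,b)\|M\|^2,\qquad\|\operatorname{Cov}(X)\|\le2\lambda\|M\|^2,\qquad R_0\le t\max_i|M_i| .$$
Since $\log^{3/2}D\lesssim\sqrt k+\sqrt b$, this proves (15). Taking $M=\mathbf I$ gives
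$$\mathbb E\|\bar W\|\lesssim\sqrt{\lambda a}+u\Lambda^3 . \tag{16}$$

*Off-diagonal entries.* Let $S$ be a uniformly random subset of $[b]$. The off-diagonal part of $\bar W^\top\bar W$ is four times the average over $S$ of the matrix with block $\bar W_S^\top\bar W_{S^c}$ in position $(S,S^c)$ and zeros elsewhere. For fixed $S$, the two factors are independent. Apply (15) conditionally, with $M=\bar W_S^\top$, and then use (14) and (16):
$$\mathbb E\|\bar W_S^\top\bar W_{S^c}\|\lesssim\lambda\sqrt{ab}+u\Lambda^3\sqrt{\lambda b}+u^2\Lambda^{9/2}\lesssim\lambda\sqrt{ab}+u^2\Lambda^6\lesssim\lambda\sqrt{ab}+\Lambda^6 .$$
The last two steps use $b\le a$ and $\Lambda^6\lesssim\sqrt a$.

*Diagonal entries.* Write $W_{il}=P_1-P_2$, where $P_1,P_2$ are independent Poisson variables with means $\lambda_1,\lambda_2$ and centered versions $\bar P_1,\bar P_2$. Then
$$\bar W_{il}^2-N_{il}=(\bar P_1^2-P_1)+(\bar P_2^2-P_2)-2\bar P_1\bar P_2 .$$
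The three terms are centered and uncorrelated, with variances $2\lambda_1^2$, $2\lambda_2^2$ and $4\lambda_1\lambda_2$, which add up to $2\lambda^2$. Hence
$$\mathbb E\max_l\Big|\sum_i(\bar W_{il}^2-N_{il})\Big|\le\lambda\sqrt{2ab}.$$
Adding the diagonal and off-diagonal bounds proves the lemma. ∎
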